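\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bin}{\operatorname{Bin}}

\title[Independence in the max-plus transportation problem]{On the amount of independence needed in the random max-plus transportation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find how much independence is needed in two theorems of Barrios, Mayorga and Stepanov on the max-plus transportation problem with zero weights and a random $n\times n$ cost matrix. Let the costs be identically distributed but only $k$-wise independent. If $k\ge(2+\varepsilon)\log n$, then with probability tending to one some perfect matching is an optimal tropical plan, whatever the law of the costs. The constant $2$ is best possible: we construct $(2-\varepsilon)\log n$-wise independent uniform costs for which this probability tends to zero. Thus $2\log n$ is the independence threshold of the bipartite hitting time theorem of Bollob\'as and Thomason. For two-valued costs taking the lower value with probability $(D+o(1))(\log n)/n$, we find the threshold for every fixed $D>0$; it is not monotone in $D$. Finally, for uniform costs, uniqueness among optimal plans with entries $0$ and $-\infty$ has vanishing probability when $k=6$, but may have probability bounded away from zero when $k=5$.
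\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the max-plus (tropical) analogue of the discrete Monge--Kantorovich problem, studied by Barrios, Mayorga and Stepanov~\cite{BMS}. We ask how far the hypothesis of independence in their results on random costs can be weakened, and we construct examples that mark the limit.

\subsection{Motivation of the problem}
Consider $n$ sources and $n$ receivers, all of max-plus weight zero. This is called the \emph{fundamental case} in~\cite{BMS}, and it is the only case treated here. A \emph{plan} is a matrix $h\in[-\infty,0]^{n\times n}$ with maximum $0$ in each row and in each column. The optimal tropical cost of a cost matrix $c$ is
\begin{equation}\label{eq:problem}
\tau(c):=\min_{h}\max_{i,j}\,(c_{i,j}+h_{i,j}).
\end{equation}
A plan is a \emph{perfect matching} if it equals $0$ on the graph of a permutation and $-\infty$ elsewhere.

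Unlike its classical counterpart, problem~\eqref{eq:problem} need not be solved by a perfect matching. By~\cite[Theorem~5.5]{BMS}, however, it is solved by one asymptotically almost surely (a.a.s.) when the costs are independent, take two values, and take the lower one with probability $p\ge(\log n)/n$. By~\cite[Theorem~5.7]{BMS}, for independent uniform costs there is a.a.s.\ more than one optimal plan with entries $0$ and $-\infty$.

Both statements assume that all $n^2$ costs are jointly independent. The standard relaxation is \emph{$k$-wise independence}, which asks only that any $k$ of them be independent. It holds, for instance, for costs read off from the values of a random polynomial of degree less than $k$ over a large finite field. We look for the least $k$ for which each conclusion survives.

\subsection{Random graph interpretation}
Regard the rows and columns as the vertices of a bipartite graph, and insert the cells as edges in order of increasing cost. A perfect matching is optimal precisely when the graph has a perfect matching at the moment its last isolated vertex disappears. For independent uniform costs this holds a.a.s.\ by the hitting time theorem of Bollob\'as and Thomason~\cite[Theorem~7.11]{Bol}.

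Graphs with $k$-wise independent edges were studied by Alon and Nussboim~\cite{AN}, whose work is the closest to ours. In the non-bipartite model they obtain perfect matchings when $k$ is a suitable multiple of $\log n$ and the edge probability is at least of order $(\log n)^2/n$, which is well beyond the hitting time. They also give a pairwise independent graph of density $1/2$ without a perfect matching. We know of no earlier version of the hitting time theorem under limited independence. Note that an isolated vertex, the simplest obstruction to a perfect matching, gives no counterexample here, since it raises the optimal tropical cost as well.

The probability that $k$-wise independent bits all take a prescribed value was estimated by Benjamini, Gurel-Gurevich and Peled~\cite{BGP} and by Peled, Yadin and Yehudayoff~\cite{PYY}, and we borrow ideas from both papers. For questions of the same kind about hashing, see~\cite{PT}.

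\subsection{Our contribution}
Let the costs be identically distributed and $k$-wise independent, and let $\varepsilon>0$ be small and fixed.
\begin{itemize}
\item If $k\ge(2+\varepsilon)\log n$, then a.a.s.\ some perfect matching is optimal, for every law of the costs. If $k\le(2-\varepsilon)\log n$, there are uniform costs for which a.a.s.\ no perfect matching is optimal. See Theorem~\ref{thm:universal}.

\item For two-valued costs with $p=(D+o(1))(\log n)/n$, where $D>0$ is fixed, the same transition occurs at $k=(\kappa^*(D)+o(1))\log n$, where
\begin{equation}\label{eq:kappa}
\kappa^*(D):=
\begin{cases}
4D, & D\le 1/2,\\
\text{the root $\kappa\in(0,2)$ of } \kappa\log(4eD/\kappa)=2, & D>1/2.
\end{cases}
\end{equation}
This function rises to $2$ at $D=1/2$ and then decreases. At the density $p=(\log n)/n$ of~\cite{BMS} it equals $\kappa^*(1)\approx0.747$. See Theorem~\ref{thm:bernoulli}.

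\item For uniform costs and $k=6$, the optimal plan with entries $0$ and $-\infty$ is unique with probability $O(1/n)$. For $k=5$ this probability can stay above a positive constant. See Theorem~\ref{thm:unique}.
\end{itemize}

\section{Notation and preliminaries}

Logarithms are natural, $L:=\log n$, and $n$ is assumed large. Let $G_t(c)$ be the bipartite graph whose edges are the cells with $c_{i,j}\le t$. An \emph{edge cover} is a set of edges meeting every vertex. We write $G_\tau$ for $G_{\tau(c)}(c)$.

\begin{lemma}\label{lem:graph}
The cost $\tau(c)$ is the least $t$ such that $G_t(c)$ has no isolated vertex. Some perfect matching is optimal if and only if $G_\tau$ has a perfect matching. The optimal plan with entries $0$ and $-\infty$ is unique if and only if $G_\tau$ has no path with three edges.
\end{lemma}

\begin{proof}
This restates facts from~\cite[Section~4]{BMS}. The zeros of a plan form an edge cover, and replacing its other entries by $-\infty$ does not raise its cost. This gives the first two claims, and identifies the optimal plans with entries $0$ and $-\infty$ with the edge covers contained in $G_\tau$. An edge can be omitted from the cover $G_\tau$ exactly when both its ends have degree at least two, that is, when it is the middle edge of a path with three edges.
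\end{proof}

A \emph{Bernoulli cost matrix with parameter $p$} has entries equal to $\beta_1$ with probability $p$ and to $\beta_2>\beta_1$ otherwise. Cells of cost $\beta_1$ are called \emph{cheap}. \emph{Uniform} costs are uniformly distributed on $[0,1]$.

\begin{lemma}\label{lem:lift}
A matrix $c$ with identically distributed $k$-wise independent entries can be coupled with a $k$-wise independent uniform matrix $u$ so that, almost surely, every perfect matching optimal for $u$ is optimal for $c$. If $c$ is Bernoulli with parameter $p$, its cheap cells almost surely form the graph $G_p(u)$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of an entry. Given $c$, choose the $u_{i,j}$ independently and uniformly in $[F(c_{i,j}-),F(c_{i,j})]$. They are uniform and $k$-wise independent, and $c_{i,j}=F^{-1}(u_{i,j})$ almost surely. The quantile function $F^{-1}$ is nondecreasing, so it commutes with finite maxima and minima.
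\end{proof}

A \emph{$(k,p)$-family} is a $k$-wise independent family of bits $X_e\in\{0,1\}$ of mean $p$. A union of independent $(k,p)$-families is again one. We write $\E_p$ for expectation under full independence. The functions
\[
\chi_T:=\prod_{e\in T}\frac{X_e-p}{\sqrt{p(1-p)}}
\]
form an orthonormal basis for the product measure. A probability density $\Phi$ with respect to this measure defines a $(k,p)$-family if and only if $\E_p\Phi\chi_T=0$ for $1\le|T|\le k$.

For $M$ bits and $N\sim\Bin(M,p)$, put
\[
K_m(M,p):=\sum_{|T|\le m}\chi_T(0)^2=\sum_{j\le m}\binom Mj\Big(\frac p{1-p}\Big)^j=\frac{\PP(N\le m)}{\PP(N=0)}.
\]
By the Cauchy--Schwarz inequality, every polynomial $f$ of degree at most $m$ satisfies
\begin{equation}\label{eq:christoffel}
f(0)^2\le K_m(M,p)\,\E f(N)^2 .
\end{equation}
Our parameters will lie in the range
\begin{equation}\label{eq:range}
n/2\le M\le 2n,\qquad Mp=(b+o(1))L,\qquad m=(a+o(1))L,
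\end{equation}
with fixed $0<a\le b$. There Stirling's formula gives
\begin{equation}\label{eq:K}
K_m(M,p)=n^{\psi(a,b)+o(1)},\qquad \psi(a,b):=a\log(eb/a).
\end{equation}
As $a$ runs over $(0,b]$, the value $\psi(a,b)$ increases strictly from $0$ to $b$. Definition~\eqref{eq:kappa} says that
\begin{equation}\label{eq:kappapsi}
\kappa^*(D)\le 4D,\qquad \psi\big(\kappa^*(D)/2,\,2D\big)=\min\{1,2D\}.
\end{equation}

\begin{lemma}\label{lem:tails}
Let $S$ be the sum of a $(k,p)$-family of $M$ bits, and let $2m\le k$. Then
\begin{enumerate}
\item $\PP(S=0)\le 1/K_m(M,p)$;
\item $\PP(S\le t)\le\delta^{-t}/K_m(M,(1-\delta)p)$ for $t\ge0$ and $0<\delta<1$;
\item $|\PP(S=0)-(1-p)^M|\le (eMp/k)^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) This is~\cite[Theorem~23]{BGP}. The function $\sum_{|T|\le m}\chi_T(0)\chi_T$ has value $K_m$ at the origin and second moment $K_m$.

(2) Reset each bit to zero independently with probability $\delta$. The result is a $(k,(1-\delta)p)$-family that vanishes with probability at least $\delta^t\PP(S\le t)$. Apply~(1).

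(3) By the Bonferroni inequalities, both numbers lie between the inclusion--exclusion sums of orders $k-1$ and $k$. These sums differ by $\binom Mkp^k$.
\end{proof}

\section{Obstructions to a perfect matching}

\subsection{Isolated vertices}
The first branch of~\eqref{eq:kappa} comes from a second moment estimate.

\begin{lemma}\label{lem:isolated}
Fix $0<D<1$ and $\kappa>4D$. If $np=(D+o(1))L$, $k\ge\kappa L$, and $u$ is a $k$-wise independent uniform matrix, then $G_p(u)$ a.a.s.\ has an isolated vertex.
\end{lemma}

\begin{proof}
Let $I$ count the isolated rows. Since $k\ge4np$ and $4\log(4/e)>1$, the error in Lemma~\ref{lem:tails}(3) for one row is at most $(e/4)^{4np}=o((1-p)^n)$. Hence $\E I\sim n(1-p)^n\to\infty$. By Lemma~\ref{lem:tails}(1), two given rows are both isolated with probability at most
\[
\frac{(1-p)^{2n}}{\PP(\Bin(2n,p)\le\lfloor k/2\rfloor)}=(1+o(1))(1-p)^{2n}.
\]
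Thus $\E I^2\le(1+o(1))(\E I)^2$, and Chebyshev's inequality applies.
\end{proof}

\subsection{Larger obstructions}
We now show that any other violation of Hall's condition produces two nearby vertices of small degree. The probability of such a pair gives the second branch of~\eqref{eq:kappa}.

\begin{prop}\label{prop:hall}
Fix $0<a\le 2D$ with $\psi(a,2D)>1$. Let $np=(D+o(1))L$, $p\le p'=O(L/n)$ and $k\ge2aL$, and let $u$ be a $k$-wise independent uniform matrix. Then a.a.s.\ every graph $G$ with $G_p(u)\subset G\subset G_{p'}(u)$ has an isolated vertex or a perfect matching.
\end{prop}

\begin{proof}
We may take $k=\lceil2aL\rceil$.

\emph{Step 1.} As in~\cite{AN}, we transfer a spectral estimate from the independent case by means of a trace. Let $Z_{i,j}:=\mathbf 1_{\{u_{i,j}\le p\}}-p$. For fully independent entries, \cite[Corollary~3.12 and Remark~3.13]{BvH} give an absolute constant $C$ such that the operator norm satisfies
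\[
\PP\big(\|Z\|\ge C\sqrt{np}+t\big)\le2ne^{-t^2/C},\qquad t\ge0.
\]
Take $\ell:=\lfloor k/2\rfloor$, so that $n^{1/\ell}=O(1)$. Integrating the tail gives
\[
\E\operatorname{tr}(ZZ^{\mathsf T})^\ell\le n\,\E\|Z\|^{2\ell}\le n(C_1L)^\ell
\]
with $C_1=C_1(a,D)$. The trace has degree at most $k$ in the entries, so its expectation is the same under $k$-wise independence. By Markov's inequality, a.a.s.\ $\|Z\|\le\rho:=C_2\sqrt L$ for a suitable constant $C_2$. On this event, the number $e(A,B)$ of edges of $G_p(u)$ between any sets $A$ and $B$ on opposite sides satisfies
\begin{equation}\label{eq:mixing}
\big|e(A,B)-p|A||B|\big|\le\rho\sqrt{|A||B|}.
\end{equation}

\emph{Step 2.} Assume~\eqref{eq:mixing}, and suppose that $G$ has neither an isolated vertex nor a perfect matching. By Hall's theorem there is a set $A$, contained in one side, whose neighborhood $B$ in $G$ is smaller than $A$. Choose it of least size $s$, both sides being allowed. Then $s\ge2$, $|B|=s-1$, and $G$ is connected on $A\cup B$.

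The complement $B'$ of $B$ in its side also violates Hall's condition. So $|B'|=n-s+1\ge s$, and hence $|B'|\ge n/2$. As $e(A,B')=0$, inequality~\eqref{eq:mixing} yields $ps\le2\rho^2/(np)\le\rho$. Applying it to $A$ and $B$, we see that the average degree of the vertices of $A$ in $G_p(u)$ is at most $ps+\rho\le2\rho$.

Therefore more than $s/2$ vertices of $A$ have degree at most $4\rho$ in $G_p(u)$. By connectedness, the ball of radius two in $G$ around each of them contains at least two vertices of $A$. Two of these balls must meet. Hence $G_{p'}(u)$ contains a path of length $2$ or $4$ whose ends both have degree at most $4\rho$ in $G_p(u)$.

\emph{Step 3.} There are at most $2n^{j+1}$ possible paths of length $j\in\{2,4\}$, and each lies in $G_{p'}(u)$ with probability $(p')^j$. Condition on this event. The indicators of membership in $G_p(u)$ of the other $2n-2$ cells at the two ends then form a $(k-4,p)$-family. Apply Lemma~\ref{lem:tails}(2) with $t=8\rho$ and $\delta=1/L$, noting that $\delta^{-t}=n^{o(1)}$. By~\eqref{eq:K}, the expected number of paths as in Step~2 is at most
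\[
O(nL^4)\,n^{-\psi(a,2D)+o(1)}=o(1).\qedhere
\]
\end{proof}

\section{Construction of families with limited independence}

\subsection{A function orthogonal to polynomials of low degree}
Our examples without optimal perfect matchings are built from a function that is large at the origin, bounded elsewhere, and uncorrelated with any $2m$ bits. The use of duality and the comparison of the extremal polynomial with a square follow~\cite{BGP,PYY}. Here the extremal polynomial changes sign, and we make the comparison by interlacing.

\begin{lemma}\label{lem:phi}
Fix $0<a<b$, and let $M,p,m$ satisfy~\eqref{eq:range}. There is a function $\varphi$ on $\{0,\dots,M\}$ such that
\[
\varphi(0)\ge n^{b-\psi(a,b)-o(1)},\qquad |\varphi(x)|\le1\quad\text{for }x\ge1,
\]
and $\E_p[\varphi(X_1+\dots+X_M)\chi_T]=0$ whenever $|T|\le2m$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $N=X_1+\dots+X_M\sim\Bin(M,p)$ and $w(x):=\PP(N=x)/\PP(N=0)$. Define
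\[
W:=\min\Big\{\sum_{x=1}^Mw(x)|g(x)|\colon \deg g\le2m,\ g(0)=1\Big\}.
\]
By the Hahn--Banach theorem there are numbers $\varphi(x)\in[-1,1]$, $x\ge1$, with $\sum_{x\ge1}w(x)\varphi(x)g(x)=-Wg(0)$ for all $g$ of degree at most $2m$. Put $\varphi(0):=W$. Then $\E\varphi(N)g(N)=0$ for all these $g$. Since $\E_p[\chi_T\mid N]$ is a polynomial in $N$ of degree at most $|T|$, the orthogonality follows. It remains to bound $W$ from below.

\emph{Step 2.} Take a minimizer $g$ with as many zeros in $\{1,\dots,M\}$ as possible. Suppose there are fewer than $2m$. Then some nonzero polynomial $q$ of degree at most $2m$ vanishes at them and at $0$. Along $g+tq$ the objective is affine in $t$, hence constant, until a new zero appears. One does appear for some real $t$, because $M>2m$. This contradicts the choice of $g$.

So $g$ has integer zeros $1\le z_1<\dots<z_{2m}$, and $g=f\tilde f$ with
\[
f(x):=\prod_{i=1}^m\Big(1-\frac x{z_{2i}}\Big),\qquad \tilde f(x):=\prod_{i=1}^m\Big(1-\frac x{z_{2i-1}}\Big).
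\]
Expand in partial fractions:
\[
\frac{f(x)}{\tilde f(x)}=\alpha_0+\sum_{i=1}^m\alpha_i\frac{z_{2i-1}}{z_{2i-1}-x},\qquad
\alpha_i=\frac{f(z_{2i-1})}{\prod_{j\ne i}(1-z_{2i-1}/z_{2j-1})}\quad(i\ge1).
\]
The numerator and the denominator of $\alpha_i$ each have $i-1$ negative factors, and $\alpha_0=\prod_i z_{2i-1}/z_{2i}$. Thus all the $\alpha_i$ are positive, and setting $x=0$ shows that their sum is $1$. For distinct nonnegative integers $x,z$ we have $z/|z-x|\le1+x$. Hence $f(x)^2\le(1+x)|g(x)|$ at every integer $x\ge0$ with $\tilde f(x)\ne0$.

Now $\tilde f$ never vanishes at two consecutive integers. Therefore the function $v(x):=\min\{|f(x)|,|f(x+1)|\}$ satisfies, for all integers $x\ge0$,
\begin{equation}\label{eq:v}
v(x)^2\le(1+x)|g(x)|+(2+x)|g(x+1)|.
\end{equation}

\emph{Step 3.} Let $\pi:=(1-1/L)p$. Let $Y$ be the sum of $M$ independent bits of mean $\pi$, and $Y'$ the sum of the first $M-1$ of them. Expand $f(Y)=\sum_{|T|\le m}\hat f(T)\chi_T$ in the basis with parameter $\pi$. By symmetry,
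\[
\pi(1-\pi)\,\E\big(f(Y'+1)-f(Y')\big)^2=\sum_{T\ni M}\hat f(T)^2=\sum_T\frac{|T|}M\hat f(T)^2\le\frac mM\,\E f(Y)^2 .
\]
Also $|f(Y)|\le v(Y')+|f(Y'+1)-f(Y')|$. The triangle inequality in $L^2$, together with~\eqref{eq:christoffel} and~\eqref{eq:K}, gives
\begin{equation}\label{eq:vlower}
\E v(Y')^2\ge\big(1-\sqrt{a/b}-o(1)\big)^2\,\E f(Y)^2\ge n^{-\psi(a,b)-o(1)}.
\end{equation}
For an upper bound we use
\[
\PP(Y'=x)\le2\PP(Y=x),\qquad \PP(Y'=x-1)=\frac{x}{M\pi}\PP(Y=x)\le x\PP(Y=x),
\]
and $\PP(Y=x)\le(1-1/L)^xw(x)\PP(Y=0)$. With~\eqref{eq:v} these yield
\[
\E v(Y')^2\le\E\big[(1+Y)(2+Y)|g(Y)|\big]\le O(L^2)\,\PP(Y=0)\,(1+W).
\]
Since $\PP(Y=0)=n^{-b+o(1)}$ and $b>\psi(a,b)$, comparison with~\eqref{eq:vlower} completes the proof.
\end{proof}

\subsection{Removing the isolated vertices}
The next construction shows that the factor $4$ in Lemma~\ref{lem:isolated} is sharp. We perturb the product measure at each vertex by a function invisible to about $k/2$ bits. A common random coefficient of mean zero cancels the terms involving only one vertex. The difficulty is that the perturbations of rows and of columns act on the same cells.

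\begin{prop}\label{prop:cover}
Fix $0<\kappa<4D$. Let $np=(D+o(1))L$, $k=\lfloor\kappa L\rfloor$ and $M=(1-o(1))n$. Let $\Gamma$ be a set of cells, and $V$ a set of vertices each incident to at least $M$ cells of $\Gamma$. There is a $(k,p)$-family $(X_e)_{e\in\Gamma}$ such that, with probability $1-o(1)$, every vertex of $V$ is incident to a cell with $X_e=1$. The term $o(1)$ is uniform in $\Gamma$ and $V$.
\end{prop}

\begin{proof}
\emph{Step 1.} Choose $a\in(\kappa/4,D)$, set $m:=\lceil aL\rceil$, and take $\varphi$ from Lemma~\ref{lem:phi} with $b=D$. For $v\in V$ fix a set $E_v\subset\Gamma$ of $M$ cells incident to $v$, and let
\[
f_v:=\frac1{\varphi(0)}\,\varphi\Big(\sum_{e\in E_v}X_e\Big).
\]
Thus $f_v=1$ if all the bits of $E_v$ vanish, and $|f_v|\le1/\varphi(0)\le1/L$ otherwise. For some fixed $\gamma\in(0,1)$,
\[
\|f_v\|_2^2:=\E_pf_v^2\le(1-p)^M+\varphi(0)^{-2}\le n^{-2\gamma}.
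\]
Write $f_U:=\prod_{v\in U}f_v$ and define the nonnegative function
\begin{equation}\label{eq:Phi}
\Phi:=\frac L{L+1}\prod_{v\in V}(1-f_v)+\frac1{L+1}\prod_{v\in V}(1+Lf_v)=1+\sum_{|U|\ge2}\theta_{|U|}f_U .
\end{equation}
The terms with $|U|=1$ cancel, and $|\theta_r|\le L^r$.

\emph{Step 2.} We claim that, uniformly over $T\subset\Gamma$ with $|T|\le k$,
\begin{equation}\label{eq:error}
\sum_{|U|\ge2}L^{|U|}\,|\E_pf_U\chi_T|\le e^{-\Omega(L^3)}.
\end{equation}
Fix $U$ with $|U|=r\ge2$. Let $J$ consist of $T$ and of the cells belonging to two of the sets $E_v$, $v\in U$. Put $j_v:=|E_v\cap J|$ and $\bar f_v:=\E_p[f_v\mid (X_e)_{e\in J}]$. The sets $E_v\setminus J$, $v\in U$, are disjoint, so
\[
\E_pf_U\chi_T=\E_p\Big[\chi_T\prod_{v\in U}\bar f_v\Big].
\]
The function $f_v$ is symmetric in its $M$ bits, and its expansion involves only sets of size $\ell>2m$. Conditioning keeps a fraction $\binom{j_v}\ell/\binom M\ell\le(j_v/M)^\ell$ of the sets of size $\ell$. Therefore
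\begin{equation}\label{eq:proj}
\bar f_v=0\ \text{ if }j_v\le2m,\qquad\text{and}\qquad \|\bar f_v\|_2\le(j_v/M)^m\,n^{-\gamma}\ \text{ always}.
\end{equation}

Each $E_v$ shares at most $r-1$ cells with the other sets indexed by $U$. Hence $j_v\le r+k$ for all $v\in U$. The unshared cells of $T$ lie in at most one of these sets each, so $j_v\le r+k/2$ for some $v\in U$. The term indexed by $U$ thus vanishes unless
\[
r>2m-k/2\ge(2a-\kappa/2)L,
\]
and the constant $2a-\kappa/2$ is positive.

The functions $\bar f_v$ belonging to rows are independent, and so are those belonging to columns. The Cauchy--Schwarz inequality and the bound $|\chi_T|\le n^k$ give
\[
|\E_pf_U\chi_T|\le n^k\prod_{v\in U}\|\bar f_v\|_2 .
\]
If $r\le n^{1-\gamma/2}$, then $\|\bar f_v\|_2\le e^{-\Omega(L^2)}$ by~\eqref{eq:proj}. For such $r>(2a-\kappa/2)L$, the sets of size $r$ contribute at most
\[
n^k\big(2nLe^{-\Omega(L^2)}\big)^r\le e^{-\Omega(L^3)}.
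\]
If $r>n^{1-\gamma/2}$, they contribute at most $n^k(2eLn^{1-\gamma}/r)^r\le n^k2^{-r}$. Summing over $r$ proves~\eqref{eq:error}.

\emph{Step 3.} We remove the remaining error, in the spirit of~\cite{AGM}. Let
\[
R:=\sum_{1\le|T|\le k}(\E_p\Phi\chi_T)\,\chi_T .
\]
There are $e^{O(L^2)}$ terms, and $|\chi_T|\le e^{O(L^2)}$. So $\zeta:=\max|R|=o(1)$ by~\eqref{eq:error}. The function $\Psi:=\Phi-R+\zeta$ satisfies $0\le\Psi\le\Phi+2\zeta$, has mean $1+o(1)$, and is orthogonal to $\chi_T$ for $1\le|T|\le k$. Hence $\Psi/\E_p\Psi$ is the density of a $(k,p)$-family.

If all the bits of some $E_v$ vanish, so does the first product in~\eqref{eq:Phi}. The second product has mean $1+o(1)$, by $\E_pf_v=0$ and~\eqref{eq:error} with $T=\emptyset$. Under the new law, the probability that some $E_v$ contains only zeros is therefore at most $(1+o(1))(1/L+2\zeta)=o(1)$.
\end{proof}

\section{Thresholds for perfect matchings and for uniqueness}

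\subsection{Perfect matching optimal plans for Bernoulli costs}
The two preceding sections meet at the function $\kappa^*$ defined in~\eqref{eq:kappa}.

\begin{thm}\label{thm:bernoulli}
Fix $D>0$ and $\kappa>0$, and let $np=(D+o(1))\log n$.
\begin{enumerate}
\item If $\kappa>\kappa^*(D)$, then for every sequence of $\lceil\kappa\log n\rceil$-wise independent Bernoulli cost matrices with parameter $p$, a.a.s.\ some perfect matching is optimal.
\item If $\kappa<\kappa^*(D)$, there are $\lfloor\kappa\log n\rfloor$-wise independent Bernoulli cost matrices with parameter $p$ for which a.a.s.\ no perfect matching is optimal.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Write the graph of cheap cells as $G_p(u)$ by Lemma~\ref{lem:lift}. If it has an isolated vertex, then $\tau(c)=\beta_2$ and every perfect matching is optimal. If it has a perfect matching, that matching is optimal. For $D\le1/2$ the first case occurs a.a.s.\ by Lemma~\ref{lem:isolated}. For $D>1/2$ put $a:=\min\{\kappa/2,2D\}$. Then $\psi(a,2D)>1$ by~\eqref{eq:kappapsi}, and Proposition~\ref{prop:hall} with $p'=p$ shows that a.a.s.\ one of the two cases occurs.

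(2) Let $k:=\lfloor\kappa L\rfloor$ and $a:=\kappa/2$. By~\eqref{eq:kappapsi}, $a<2D$ and $\psi(a,2D)<1$. We choose the cheap cells in three stages. The second stage uses the device of planting a rare pattern in many independent blocks, as in~\cite[Lemma~5]{AN}, except that our blocks are selected by the first stage.

First, let $n_0:=\lfloor n/L^2\rfloor$ and fill the upper left $n_0\times n_0$ corner with independent bits of mean $p$. Call two rows a \emph{pair} if, together with one column, they form a connected component of the graph in this corner. Distinct pairs are disjoint, and their expected number is
\[
\binom{n_0}2n_0\,p^2(1-p)^{3n_0-4}=\Theta(n/L^4).
\]
Two distinct candidate components are either incompatible, or occur together with $(1-p)^{-4}$ times the product of their probabilities. By Chebyshev's inequality there are a.a.s.\ $n^{1-o(1)}$ pairs.

Second, take $\varphi$ from Lemma~\ref{lem:phi} with $b=2D$, $M=2(n-n_0)$ and $m=\lceil aL\rceil$. The function $1+\varphi(X_1+\dots+X_M)$ is the density of a $(k,p)$-family, and all the bits of this family vanish with probability at least
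\[
(1-p)^M\varphi(0)\ge n^{-\psi(a,2D)-o(1)}.
\]
For each pair, fill the $M$ cells of its two rows outside the corner with an independent copy of this family. As $\psi(a,2D)<1$, a.a.s.\ some pair receives only zeros. Its two rows then have the same single neighbor, so the cheap cells contain no perfect matching.

Third, let $\Gamma$ be the set of cells not yet filled, and let $V$ consist of all columns and all unpaired rows. Each vertex of $V$ is incident to at least $n-n_0$ cells of $\Gamma$. Fill $\Gamma$ by Proposition~\ref{prop:cover}, independently of the second stage. Paired rows already have a cheap cell, so a.a.s.\ no vertex is isolated.

The corner is fully independent, and conditionally on it the other cells form a $(k,p)$-family. Hence the whole matrix is $k$-wise independent with the required marginals. A.a.s.\ its optimal cost is $\beta_1$, while every perfect matching costs $\beta_2$.
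\end{proof}

\subsection{Perfect matching optimal plans for arbitrary costs}
The maximum of $\kappa^*$ turns out to suffice for every law of the entries.

\begin{thm}\label{thm:universal}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Let the costs have a common law, which may depend on $n$, and be $k$-wise independent with $k\ge(2+\varepsilon)\log n$. Then a.a.s.\ some perfect matching is optimal.
\item There are $\lfloor(2-\varepsilon)\log n\rfloor$-wise independent uniform cost matrices for which a.a.s.\ no perfect matching is optimal.
\end{enumerate}
\end{thm}

\begin{proof}
(1) By Lemma~\ref{lem:lift} it suffices to treat a uniform matrix $u$. Let $D:=1/2+\varepsilon/8$, $p:=DL/n$ and $p':=2L/n$. By Lemma~\ref{lem:isolated}, $G_p(u)$ a.a.s.\ has an isolated vertex. By Lemma~\ref{lem:tails}(1) with $m=\lfloor L\rfloor$, the expected number of isolated vertices of $G_{p'}(u)$ is at most $n^{1-\psi(1,2)+o(1)}=o(1)$. Thus a.a.s.\ $G_p(u)\subset G_\tau\subset G_{p'}(u)$. Proposition~\ref{prop:hall} applies with $a=2D$, because $\psi(2D,2D)=2D>1$. As $G_\tau$ has no isolated vertex, it a.a.s.\ has a perfect matching.

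(2) Apply Lemma~\ref{lem:lift} to the matrices of Theorem~\ref{thm:bernoulli}(2) with $D=1/2$ and $\kappa=2-\varepsilon$.
\end{proof}

\begin{remark}
For uniform costs, fixing the optimal \emph{value} takes twice as much independence. If $k\ge4\log n$, then Lemmas~\ref{lem:isolated} and~\ref{lem:tails}(1) give $n\tau/\log n\to1$ in probability, as under full independence. If $k=\lfloor\kappa\log n\rfloor$ and $\kappa/4<D<1$, then Proposition~\ref{prop:cover}, applied to all cells and vertices, and Lemma~\ref{lem:lift} give uniform costs with $n\tau/\log n\le D$ a.a.s.
\end{remark}

\subsection{Uniqueness of minimizing plans}
Uniqueness calls for a different construction, in which several graphs exchange connected components. All maps between bipartite graphs below send rows to rows and columns to columns.

For a bipartite graph $H$, let $z(H)\in\Z^5$ list its numbers of rows, columns, edges, two-edge paths centered at a row, and two-edge paths centered at a column. This vector is additive over components, and $|z|$ denotes the $\ell^1$ norm. Let $N_F(H)$ be the number of injective homomorphisms from $F$ to $H$. The next lemma rests on the classical fact, going back to Whitney~\cite{Whi}, that counts of connected subgraphs determine all subgraph counts.

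\begin{lemma}\label{lem:trade}
Suppose that $z(H_0)=\dots=z(H_\ell)=z(G)$, and that $H_0\sqcup\dots\sqcup H_\ell$ is isomorphic to $\ell+1$ disjoint copies of $G$. Then for every $F$ with at most five edges,
\[
\frac1{\ell+1}\sum_{i=0}^\ell N_F(H_i)=N_F(G).
\]
\end{lemma}

\begin{proof}
For connected $F$ this holds by additivity. In general, $N_{F_1}N_{F_2}-N_{F_1\sqcup F_2}$ is a sum of terms $N_{F'}$, where $F'$ is obtained by gluing $F_1$ and $F_2$ along at least one vertex. Such an $F'$ has fewer components than $F_1\sqcup F_2$ and no more edges. By induction, $N_F$ is a polynomial in counts of connected graphs, and the graphs in each monomial have at most five edges in total.

Each monomial therefore has at most one factor with three or more edges. Its other factors are determined by $z$. So for fixed $z$ the count $N_F$ is an affine function of counts of connected graphs, and the claim follows from the connected case.
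\end{proof}

\begin{lemma}\label{lem:stars}
There are constants $\lambda>1$ and $\ell\in\mathbb N$ with the following property. Let $G$ be the bipartite graph on $n+n$ vertices with independent edges of probability $\lambda/n$. Then a.a.s.\ there are graphs $H_0,\dots,H_\ell$ as in Lemma~\ref{lem:trade} such that every component of $H_0$ is a star with at least one edge.
\end{lemma}

\begin{proof}
\emph{Step 1.} Call the five connected bipartite graphs with at most two edges \emph{basic}. Their vectors $z$ form a triangular basis of $\Z^5$. Fix an absolute constant $\delta>0$ such that every vector of norm at most $2\delta n$ has coordinates of modulus at most $n/200$ in this basis.

Let $\lambda=1+\eta$ with $0<\eta<1/3$. By Chebyshev's inequality, all the variances being $O(n)$, the following hold a.a.s.:
\begin{itemize}
\item $z(G)=n(1,1,\lambda,\lambda^2/2,\lambda^2/2)+o(n)$;
\item any fixed star occurs $\Omega(n)$ times as a component of $G$;
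\item each basic graph occurs at least $n/200$ times as a component, the limiting densities being $e^{-\lambda}$, $\lambda e^{-2\lambda}$ and $\lambda^2e^{-3\lambda}/2$;
\item $\sum_v\deg(v)^4\le Cn$, with $C$ absolute.
\end{itemize}
Moreover, the largest component a.a.s.\ has $(2\sigma+o(1))n$ vertices, where $\sigma$ is the survival probability of the Poisson branching process of mean $\lambda$ (a special case of~\cite[Theorem~3.1]{BJR}). For a component $Q$, the Cauchy--Schwarz inequality gives
\[
|z(Q)|=\sum_{v\in Q}\big(1+\deg(v)^2/2\big)=O(\sqrt\sigma\,n)
\]
with an absolute implied constant. Since $\sigma\to0$ as $\eta\to0$, we can fix $\eta$ so that a.a.s.\ $|z(Q)|\le\delta n$ for every component $Q$.

\emph{Step 2.} We construct $H_0$. Let $R_j$ and $C_j$ be the stars with $j$ edges centered at a row and at a column respectively, so that
\[
z(R_j)=\Big(1,j,j,\tbinom j2,0\Big),\qquad z(C_j)=\Big(j,1,j,0,\tbinom j2\Big).
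\]
The vectors of $R_1=C_1,R_2,R_3,C_2,C_3$ generate $\Z^5$. Indeed, second differences in $j$ give the last two unit vectors, and $(1,1,1),(1,2,2),(2,1,2)$ have determinant $1$.

As $\lambda^2/\eta\ge4$, there is a finitely supported probability vector $(y_j)_{j\ge2}$ with $\sum_j jy_j=\lambda^2/\eta$ and $y_2,y_3>0$. Put $x_j:=\eta y_j/(j-1)$ for $j\ge2$, and $x_1:=(1-\eta)/2-\sum_{j\ge2}x_j>0$. Then
\[
\sum_{j\ge1}x_j\big(z(R_j)+z(C_j)\big)=(1,1,\lambda,\lambda^2/2,\lambda^2/2).
\]
Take $\lfloor x_jn\rfloor$ copies of $R_j\sqcup C_j$ for each $j$. The vector of the resulting graph differs from $z(G)$ by $o(n)$. Since $x_1,x_2,x_3>0$, we can add or delete $o(n)$ of the five generating stars to obtain a union of stars $H_0$ with $z(H_0)=z(G)$.

\emph{Step 3.} Split the non-basic components of $G$ into groups $A_1,\dots,A_\ell$, always placing the next component in the group with the least $|z|$. Split the non-basic components of $H_0$ into groups $B_1,\dots,B_\ell$, dividing each of the finitely many types of star as evenly as possible. Since $|z(G)|\le6n$,
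\[
|z(A_i)|\le6n/\ell+\delta n,\qquad |z(B_i)|\le6n/\ell+O(1).
\]
For a large enough constant $\ell$, each $B_i$ is isomorphic to a union of components of $G$, and $|z(A_i)-z(B_i)|\le2\delta n$.

Form $H_i$ from a copy of $G$ by deleting $B_i$, adding $A_i$, and then adding or deleting basic components to restore the vector $z(G)$. The choice of $\delta$ ensures that enough basic components are available. Now $H_0\sqcup\dots\sqcup H_\ell$ has the same non-basic components and the same vector $z$ as $\ell+1$ copies of $G$. The basic vectors are linearly independent, so the basic components agree as well.
\end{proof}

\begin{thm}\label{thm:unique}
Let $\mathcal U_n$ be the event that exactly one plan with entries $0$ and $-\infty$ is optimal.
\begin{enumerate}
\item For every $6$-wise independent uniform cost matrix, $\PP(\mathcal U_n)=O(1/n)$, with an absolute implied constant.
\item There are $5$-wise independent uniform cost matrices with $\liminf_{n\to\infty}\PP(\mathcal U_n)>0$.
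\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $p:=1/(2n)$. The number of edges of $G_p(c)$ has mean $n/2$ and variance at most $n/2$. With probability $1-O(1/n)$ it is less than $n$. In that case some row is isolated, and so $G_p(c)\subset G_\tau$.

The number of three-edge paths in $G_p(c)$ has mean $n^2(n-1)^2p^3=\Theta(n)$. By $6$-wise independence, edge-disjoint paths are uncorrelated. Two paths sharing an edge form a connected graph with $j\le5$ edges and at most $j+1$ vertices, and each such shape contributes $O(n^{j+1}p^j)=O(n)$ to the variance. Hence $G_p(c)$ contains a three-edge path with probability $1-O(1/n)$, and Lemma~\ref{lem:graph} applies.

(2) Sample $G$ as in Lemma~\ref{lem:stars}, and put $p:=\lambda/n$. If graphs $H_0,\dots,H_\ell$ as in that lemma exist, fix a choice of them and replace $G$ by one of the $\ell+1$, taken uniformly at random. Otherwise keep $G$. Then label the $n$ rows and the $n$ columns uniformly at random, and call the result $H$.

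Let $T$ be a set of at most five cells, viewed as a graph without isolated vertices. By symmetry and Lemma~\ref{lem:trade},
\[
\PP(T\subset H)=\frac{\E N_T(H)}{N_T(K_{n,n})}=\frac{\E N_T(G)}{N_T(K_{n,n})}=p^{|T|},
\]
where $K_{n,n}$ is the complete bipartite graph. The edge indicators of $H$ thus form a $(5,p)$-family. Lemma~\ref{lem:lift} provides a $5$-wise independent uniform matrix $u$ with $G_p(u)=H$.

With probability at least $1/(\ell+1)-o(1)$, the graph $H$ is a disjoint union of stars with no isolated vertex. Then $G_\tau\subset H$ has no three-edge path, and $\mathcal U_n$ holds by Lemma~\ref{lem:graph}.
\end{proof}

\end{document}
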